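\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\begin{document}
\begin{center}
{\LARGE From Entropy Bounds to Exponential Strong Converses\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
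\vspace{2pt}
\begin{abstract}
We prove two general theorems that turn bounds on von Neumann entropies into exponential strong converses. Both concern finite-dimensional systems and success tests defined by product-unitary symmetries, such as correct decoding or maximal entanglement. For $n$ parallel uses of a channel with one sender and local decoders, success probability $e^{-o(n)}$ yields a channel output whose entropies agree with those of a perfectly successful state, up to $o(n)$ and on all sets of parties at once. For adaptive protocols, a step-by-step bound on any linear combination of entropies of non-crossing cuts yields a tail bound of Azuma type, independent of the size of the local memories. We deduce exponential strong converses for the unassisted classical capacity region of every quantum broadcast channel, and for the tradeoff between one-way communication and entanglement of every bipartite unitary gate. The latter includes the gate's unassisted classical and quantum capacities. The adaptive case with crossing cuts remains open.
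\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose a protocol uses a channel or gate $n$ times to send messages or create entanglement. The usual way to limit its rate is to find a combination of von Neumann entropies that must be large if the protocol succeeds, and to bound how large the resource can make it. This gives a weak converse: above the limit, the success probability cannot tend to one. It does not exclude success half of the time, because entropy is an average and a failed branch can offset a successful one. An exponential strong converse says that the success probability decays exponentially in $n$.

The standard route to such a result introduces a R\'enyi quantity and lets its order tend to one, uniformly in the block length and the reference system. Wang and Yang \cite{WY}, concurrently with \cite{GJL,SS,ZW}, carried this out for channel discrimination. Exponential strong converses were also proved recently for the classical, quantum, and private capacities of a channel \cite{CT,BT,CHT}. Each of these works treats particular information quantities. We ask when an entropy bound, whichever entropies it involves, implies an exponential strong converse by itself.

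We describe a protocol by a pure state of $m$ parties, counting references and environments as parties. Call a subspace \emph{stabilized} if it consists of all vectors fixed by some collection of product unitaries $U_1\otimes\dots\otimes U_m$. The condition that two registers hold the same classical value is of this kind, as is the condition that they hold a given maximally entangled state. Intersections of stabilized subspaces are stabilized. Write $\Pi_\cW$ for the projector onto a subspace $\cW$.

Consider parallel uses first. Let $\cC\subseteq K=K_2\otimes\dots\otimes K_m$ be the range of a Stinespring isometry whose output $K_j$ goes to party $j$, and let $D=\dim K$. The parties also hold side systems, constrained to a stabilized subspace $\cW$. The possible outputs of $n$ uses are then the unit vectors of $\cW\otimes\cC^{\otimes n}$. The parties decode with a product isometry $L$, and success is tested by projecting onto a stabilized subspace $\cT$. Party $1$ only stores a label $x$, which may be trivial: $L$ leaves it untouched, and each $|x\rangle\!\langle x|$ commutes with $\Pi_\cW$ and $\Pi_\cT$.

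\begin{theorem}[Parallel uses, all cuts]\label{thm:parallel}
In this setting, let $1/n\le\delta\le1$ and let $q$ be a distribution on the labels. Suppose that for each $x\in\supp q$ some unit vector $\phi_x\in\cW\otimes\cC^{\otimes n}$ with label $x$ satisfies $\norm{\Pi_\cT L\phi_x}^2\ge e^{-n\delta^3}$. Then there are an additional system $G$ of party $m$ and unit vectors $\psi\in\cW\otimes\cC^{\otimes n}\otimes G$ and $\eta\in\cT$, both with label distribution $q$, such that
\begin{equation}\label{eq:parallel}
 |H(S)_\psi-H(S)_\eta|\le n\,\varepsilon(\delta)
 \qquad\text{for every set $S$ of parties.}
\end{equation}
Here $\varepsilon(\delta)=12\delta\ln D+\delta^3+g(\delta)$ and $g(\delta)=(1+\delta)\ln(1+\delta)-\delta\ln\delta$, so $\varepsilon(\delta)\to0$ as $\delta\to0$.
\end{theorem}

Thus any linear entropy inequality that separates channel outputs from perfectly successful states by a gap linear in $n$ forces exponentially small success probability.

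For adaptive protocols we need a restriction. A family of sets of parties is \emph{cross-free} if any two members are nested, are disjoint, or together contain every party. For such a family and real coefficients of either sign, put
\begin{equation}\label{eq:Phi}
 \Phi(\omega)=\sum_S c_S\,H(S)_\omega,\qquad \sum_S|c_S|\le1.
\end{equation}
Up to scaling, this covers conditional entropy, mutual information, every combination of entropies of a tripartite pure state, and every weighted sum over the edge cuts of a tree.

A \emph{step} is an isometry between $m$-party spaces. Its \emph{width} is defined in Section~\ref{sec:prelim}; it is at most $\ln(dd')$ if the step maps subsystems of total dimension $d$ to subsystems of total dimension $d'$ and leaves the rest alone. Two kinds of steps are called \emph{free}. The first are product isometries. The second hand a register of any size from party $i$ to party $j$, provided that transfers from $i$ to $j$ never increase $\Phi$, for any state in any dimension.

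\begin{theorem}[Adaptive protocols, cross-free cuts]\label{thm:adaptive}
Let $\Phi$ be as in \eqref{eq:Phi} for a cross-free family. Let $V_1,\dots,V_n$ be steps and let $\cW_0,\dots,\cW_n,\cT$ be stabilized subspaces with $V_t\cW_{t-1}\subseteq\cW_t$. Suppose that $\Phi\le a$ on the unit vectors of $\cW_0$ and $\Phi\ge b$ on the unit vectors of $\cT$. Suppose that each step that is not free has width at most $\kappa_t$, where $\kappa_t\ge1$, and satisfies
\[
 \Phi(V_t\omega)-\Phi(\omega)\le\Delta_t\qquad\text{for all unit vectors }\omega\in\cW_{t-1}.
\]
Put $\gamma=b-a-\sum_t\Delta_t$ and $v=\sum_t\kappa_t^2$, summing over these steps. If $\gamma>0$, then
\begin{equation}\label{eq:adaptive}
 \norm{\Pi_\cT V_n\cdots V_1\Pi_{\cW_0}}^2
 \le\exp\left(-\min\left\{\frac{\gamma^2}{128v},\frac\gamma2\right\}\right).
\end{equation}
\end{theorem}

The three entropy hypotheses are those of a telescoping weak converse. For bounded widths and fixed success probability, the theorem says that this converse can be exceeded by only $O(\sqrt n)$.

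In Section~\ref{sec:applications}, Theorem~\ref{thm:parallel} gives the exponential strong converse for classical messages over a quantum broadcast channel, with any number of receivers and any pattern of demands. No formula for the capacity region is needed. Theorem~\ref{thm:adaptive} gives it for Harrow's capacity region of a bipartite gate \cite{Harrow}, and shows that the outer bound of Childs, Leung, and Lo for two-way channels \cite{CLL} is a strong converse bound.

For classical systems, conditioning on success provides a general method of this kind \cite{GE,TW}. Theorem~\ref{thm:parallel} is a quantum substitute for that change of measure, and it recovers the strong converses for classical and quantum capacity of \cite{CT,BT}. Our low-degree replacement for the projector onto the channel image is in the spirit of the blowing-up approach of Beigi and Tomamichel \cite{BT}. The idea of repairing a state so that it lies in that image is taken from Cheng and Tomamichel \cite{CT}. What lets us treat all cuts together is the choice of singular vectors in Section~\ref{sec:singular}.

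The closest precedents for Theorem~\ref{thm:adaptive} are the entropy accumulation theorems \cite{DFR,MFSR}, which treat one conditional entropy under a Markov or non-signalling condition, and relative entropy accumulation \cite{SS}. Our starting point is the use of a Schatten norm of the purified output in \cite{WY}. We construct a norm that plays this role for several cuts. Products of powers of marginals appear in \cite{BSW,DuW}, and non-crossing families appear in the quantum functionals of \cite{CVZ}. We also use Hirschman's method of differentiating an interpolation inequality \cite{Hirschman} and the commutator argument of Rochberg and Weiss \cite{RW}. Xu and Fang \cite{XF} apply interpolation and Cauchy estimates to channel divergences.

The theorems have limits. Theorem~\ref{thm:parallel} changes the channel input, so it does not preserve independence between several senders. Theorem~\ref{thm:adaptive} does not cover the conditional mutual information of four quantum parties, and we do not know whether its cross-free hypothesis can be removed. Neither statement contains the result of \cite{WY}, which compares two different channels.

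\subsection{Preliminaries}\label{sec:prelim}
Hilbert spaces have finite dimension, and entropies and rates are in nats. Inner products are antilinear in the first argument. An unmarked norm is the Euclidean or operator norm, and a contraction is an operator of norm at most one. For a vector $\omega$, let $\omega_S$ be the marginal of $|\omega\rangle\!\langle\omega|$ on $S$. For unit $\omega$, let $H(S)_\omega=-\Tr\omega_S\ln\omega_S$. We set $\ln\omega_S=0$ on the kernel and $\omega_S^z=\exp(z\ln\omega_S)$, so imaginary powers are unitary. The Schmidt decomposition gives $\omega_S^z\omega=\omega_{S^c}^z\omega$.

The projective norm of an operator across the cut $S:S^c$ is
\begin{equation}\label{eq:proj}
 \pi_S(X)=\inf\Bigl\{\sum_l\norm{Y_l}\norm{Z_l}:\ X=\sum_lY_l\otimes Z_l\Bigr\}.
\end{equation}
It is submultiplicative and invariant under adjoints. If a contraction $X$ maps subsystems of total dimension $d$ to subsystems of total dimension $d'$ and is the identity elsewhere, expansion in matrix units gives $\pi_S(X)\le dd'$. The projector onto a stabilized subspace is the Haar average of a compact group of product unitaries, so its projective norm is at most one. A contraction has \emph{width at most $\kappa$} if $\pi_S(X)\le e^\kappa$ for every $S$ in the family under consideration.

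For unit vectors $\eta,\omega$,
\begin{equation}\label{eq:edge}
 \left|\ip{\eta_S^{-\bar z}\eta}{X\omega_S^z\omega}\right|\le\pi_S(X)
 \qquad\text{when }\re z=\pm\tfrac12.
\end{equation}
Indeed, regard the two vectors as matrices across the cut. One has trace norm one and the other has operator norm one, while $Y\otimes Z$ acts by $M\mapsto YMZ^{\mathsf T}$.

We use Hadamard's three-lines theorem: if $F$ is entire and bounded on vertical strips, then $x\mapsto\sup_y|F(x+iy)|$ is log-convex. We apply it only to finite linear combinations of functions $e^{\lambda z}$ with $\lambda$ real. We also use Winter's continuity bound \cite{Winter}:
\begin{equation}\label{eq:AFW}
 \tfrac12\Tr|\rho-\sigma|\le t\quad\Longrightarrow\quad
 |H(A|B)_\rho-H(A|B)_\sigma|\le2t\ln\dim A+g(t).
\end{equation}
The function $g$ is increasing and concave on $[0,\infty)$.

\section{Proof}\label{sec:proof}
\subsection{Proof sketch}\label{sec:sketch}
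Postselection can change an entropy by a large amount. Lemma~\ref{lem:singular} identifies an exception: the top left and right singular vectors of an operator $X$ have entropies that differ by at most $2\ln(\pi_S(X)/\norm X)$. These vectors do not depend on $S$. For Theorem~\ref{thm:parallel} we take $X$ to be the success projector followed by a soft projection onto $\cC^{\otimes n}$. A code with success probability $e^{-o(n)}$ gives $\norm X\ge e^{-o(n)}$, while $\pi_S(X)\le e^{o(n)}$. One singular vector is perfectly successful. The other lies in $\cC$ at most sites and can be repaired.

For an adaptive protocol the projective norm can be exponentially large, so we work one step at a time. To each unit vector $\omega$ we attach an analytic family of vectors built from powers of its marginals. At a real parameter $s$, these vectors form the unit sphere of a norm, whose logarithm is a R\'enyi version of $s\Phi/2$. Lemma~\ref{lem:step} shows that a step changes this logarithm by
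\[
 \tfrac s2\,[\Phi(V\omega)-\Phi(\omega)]+O(\kappa^2s^2),
\]
with an absolute constant. The vector $\omega$ differs from the actual state, but it lies in the same stabilized subspace, so the entropy hypothesis applies to it. Summing over the steps and choosing $s$ gives \eqref{eq:adaptive}.

\subsection{Entropies of singular vectors}\label{sec:singular}
\begin{lemma}[Singular vectors]\label{lem:singular}
Let $X$ be a contraction and let $\eta,\psi$ be unit vectors with $X\eta=\psi$. For every set $S$ of parties,
\begin{equation}\label{eq:singular}
 |H(S)_\psi-H(S)_\eta|\le2\ln\pi_S(X).
\end{equation}
\end{lemma}
\begin{proof}
Since $\ip{\eta}{X^\dagger\psi}=1$ and $\norm{X^\dagger\psi}\le1$, we have $X^\dagger\psi=\eta$. Let
$F(z)=\langle\psi_S^{-\bar z}\psi,X\eta_S^z\eta\rangle$.
On the imaginary axis $|F|\le1$. By \eqref{eq:edge} and the three-lines theorem, $|F(x)|\le\pi_S(X)^{2|x|}$ for real $|x|\le1/2$. Moreover $F(0)=1$ and
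\[
 F'(0)=-\ip{\psi}{(\ln\psi_S)X\eta}+\ip{X^\dagger\psi}{(\ln\eta_S)\eta}
 =H(S)_\psi-H(S)_\eta.
\]
Letting $x\to0$ from either side proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Let $P_i$ project the $i$th copy of $K$ onto $\cC$. Put $N=\sum_i(I-P_i)$ and $r=\lceil n\delta\rceil\le2n\delta$, and define
\begin{equation}\label{eq:filter}
 A=\Bigl(I-\frac Nn\Bigr)^r=\Bigl(\frac1n\sum_iP_i\Bigr)^r,
 \qquad X=A\,\Pi_\cW L^\dagger\Pi_\cT.
\end{equation}
Since $\pi_S(P_i)\le D^2$, we have $\pi_S(X)\le D^{2r}$ for every $S$.

The operator $X$ is block diagonal in the label. Let $\sigma_x$ be the norm of block $x$. For $x\in\supp q$ we have $X^\dagger\phi_x=\Pi_\cT L\phi_x$, so $\sigma_x^2\ge e^{-n\delta^3}$. Choose unit singular vectors with label $x$ such that $X\eta_x=\sigma_x\psi_x$ and $X^\dagger\psi_x=\sigma_x\eta_x$. Then $\eta_x\in\cT$. Also $\psi_x\in\cW\otimes K^{\otimes n}$, because $A$ commutes with $\Pi_\cW$. Set
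\[
 \eta=\sum_x\sqrt{q(x)}\,\eta_x,\qquad
 \psi'=\sum_x\sqrt{q(x)}\,\psi_x,\qquad
 X'=X\sum_{x\in\supp q}\sigma_x^{-1}|x\rangle\!\langle x|.
\]
The operator $X'$ is a contraction, $X'\eta=\psi'$, and $\pi_S(X')\le D^{2r}e^{n\delta^3/2}$. Lemma~\ref{lem:singular} gives
\begin{equation}\label{eq:before}
 |H(S)_{\psi'}-H(S)_\eta|\le n(8\delta\ln D+\delta^3).
\end{equation}

We next show that $\psi'$ lies in $\cC$ at most sites. The inequality $1-t\le e^{-t}$ gives $\norm{e^{rN/n}A}\le1$, hence $\norm{e^{rN/n}\psi_x}^2\le\sigma_x^{-2}\le e^{n\delta^3}$. By Jensen's inequality,
\[
 \ip{\psi_x}{N\psi_x}\le\frac{n^2\delta^3}{2r}\le\frac{n\delta^2}2.
\]
Averaging over $x$ gives the same bound for $\psi'$. Therefore the numbers $\delta_i=\sqrt2\,\norm{(I-P_i)\psi'}$ have root mean square, and hence mean, at most $\delta$.

To repair $\psi'$, fix a unit vector $\zeta\in\cC$ and let $G_0=\mathbb C|0\rangle\oplus\cC^\perp$, which has dimension at most $D$. With $P=\Pi_\cC$, define the isometry
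\[
 J:K\to\cC\otimes G_0,\qquad Jv=Pv\otimes|0\rangle+\zeta\otimes(I-P)v.
\]
Let $\psi=J^{\otimes n}\psi'$, and give $G=G_0^{\otimes n}$ to party $m$. Then $\psi\in\cW\otimes\cC^{\otimes n}\otimes G$, with label distribution $q$.

Apply the copies of $J$ in order, and let $\phi$ be the state just before site $i$. Isometries at other sites do not change $\norm{(I-P_i)\phi}$, so $J_i\phi$ and $\phi\otimes|0\rangle$ are at distance $\delta_i$. They have the same marginal outside the $i$th copy of $K\otimes G_0$. The difference of their entropies on $S$ is thus a difference of conditional entropies of a system of dimension at most $D^2$. Equation~\eqref{eq:AFW} and concavity give
\[
 |H(S)_\psi-H(S)_{\psi'}|\le\sum_i\bigl[4\delta_i\ln D+g(\delta_i)\bigr]
 \le n\bigl[4\delta\ln D+g(\delta)\bigr].
\]
Adding \eqref{eq:before} proves \eqref{eq:parallel}.
\end{proof}

\subsection{Norms for a cross-free family}\label{sec:norms}
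Fix a cross-free family. Replacing a set by its complement changes neither its entropy nor the cross-free property. We may therefore assume that the sets are distinct, nonempty, and do not contain party $m$. List them as $S_1,\dots,S_k$ in order of size. For $i<j$, the set $S_i$ is then either contained in $S_j$ or disjoint from it. For a unit vector $\omega$, abbreviate $\omega_j=\omega_{S_j}$ and define
\begin{equation}\label{eq:f}
 f_\omega(w)=\omega_1^{w_1}\omega_2^{w_2}\cdots\omega_k^{w_k}\,\omega,\qquad w\in\mathbb C^k.
\end{equation}
For every product unitary $U$, including a scalar phase, $f_{U\omega}(w)=Uf_\omega(w)$. Hence $f_\omega(w)$ lies in every stabilized subspace that contains $\omega$.

\begin{lemma}[Commuting flows]\label{lem:flow}
For $y\in\mathbb R^k$, the vector $\omega'=f_\omega(iy)$ has unit length, and
\begin{equation}\label{eq:flow}
 f_{\omega'}(w)=f_\omega(w+iy)\qquad(w\in\mathbb C^k).
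\end{equation}
The entire function $B(u,w)=\ip{f_\omega(-\bar u)}{f_\omega(w)}$ satisfies
\begin{equation}\label{eq:B}
 B(w,w)=1,\qquad \frac{\partial B}{\partial u_j}(w,w)=H(S_j)_\omega.
\end{equation}
\end{lemma}
\begin{proof}
Let $U_j=\omega_j^{iy_j}$, $\omega^{(j)}=U_j\cdots U_k\omega$, and $\omega^{(k+1)}=\omega$. We claim that $\omega^{(j)}$ has the same marginal as $\omega$ on each $S_i$ with $i\le j$. This follows by downward induction. The unitary $U_j$ commutes with the marginal of $\omega^{(j+1)}$ on $S_j$, so it preserves the marginals on subsets of $S_j$. It also preserves those on sets disjoint from $S_j$.

Each factor of $U_{<j}=U_1\cdots U_{j-1}$ acts inside $S_j$ or outside it. Thus $\omega'_j=U_{<j}\,\omega_j\,U_{<j}^\dagger$ as operators on the whole space. Substituting into \eqref{eq:f} gives $f_{\omega'}(w)=\omega_1^{w_1}U_1\cdots\omega_k^{w_k}U_k\,\omega$, which is \eqref{eq:flow}.

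In $B(w,w)$ the factors cancel in pairs. Similarly,
\[
 \frac{\partial B}{\partial u_j}(w,w)
 =\ip{\omega}{\omega_k^{-w_k}\cdots\omega_{j+1}^{-w_{j+1}}(-\ln\omega_j)\,\omega_{j+1}^{w_{j+1}}\cdots\omega_k^{w_k}\,\omega}.
\]
At $w=iy$ this is the expectation of $-\ln\omega_j$ in $\omega^{(j+1)}$, which equals $H(S_j)_\omega$. An entire function that is constant on $i\mathbb R^k$ is constant.
\end{proof}

For $w\in\mathbb R^k$, write $|w|=\sum_j|w_j|$ and define
\begin{equation}\label{eq:norms}
 \norm\psi_w=\sup_\eta|\ip{f_\eta(-w)}\psi|,\qquad
 M_V(w)=\sup_\omega\norm{Vf_\omega(w)}_w,
\end{equation}
where both suprema run over all unit vectors. By \eqref{eq:flow}, imaginary parts can be absorbed into $\eta$ and $\omega$. In particular,
\begin{equation}\label{eq:complex}
 |\ip{f_\eta(-\bar w)}{Vf_\omega(w)}|\le M_V(\re w)\qquad(w\in\mathbb C^k).
\end{equation}
Apply the three-lines theorem along $(1-z)w'+zw''$, for real $w',w''$, and then take suprema. This shows that $\norm\psi_w$ and $M_V(w)$ are log-convex in $w$.

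Let $e_j$ denote the coordinate vectors. If a contraction $V$ has width at most $\kappa$, then $M_V(0)\le1$, and \eqref{eq:edge} gives $M_V(\pm e_j/2)\le e^\kappa$. Log-convexity yields
\begin{equation}\label{eq:M}
 M_V(w)\le e^{2\kappa|w|}\qquad(|w|\le1/2).
\end{equation}
Taking $V=I$ and using $B(w,w)=1$, we find $\norm{f_\omega(w)}_w=1$ for $|w|\le1/2$. The next lemma shows that, for $|w|<1/2$, these vectors exhaust the unit sphere of $\norm\cdot_w$.

\begin{lemma}[Tilted states]\label{lem:tilt}
Let $w\in\mathbb R^k$ with $|w|<1/2$, and let $\psi\ne0$ lie in a stabilized subspace $\cW$. There is a unit vector $\omega\in\cW$ with $\psi=\norm\psi_w f_\omega(w)$. For this $\omega$ and every real $u$ with $|u|<1/2$,
\begin{equation}\label{eq:subgradient}
 \ln\norm\psi_w\le\ln\norm\psi_u+\sum_j(w_j-u_j)H(S_j)_\omega.
\end{equation}
\end{lemma}
\begin{proof}
We first show that $(t,\omega)\mapsto f_\omega(tw)$ is continuous for $t\in[0,1]$, even where marginals change rank. Let $d$ be the total dimension. For real $y$ and $\epsilon>0$, replace $\lambda^{iy}$ by a continuous function on $[0,1]$, bounded by one, that agrees with it for $\lambda\ge\epsilon$. This changes $\omega_S^{iy}\omega$ by at most $2\sqrt{\epsilon d}$, uniformly in $\omega$. Hence $\omega\mapsto\omega_S^{iy}\omega$ is continuous. By \eqref{eq:flow}, $\omega\mapsto f_\omega(iy)$ is a composition of such maps for every $y\in\mathbb R^k$.

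Next, $\norm\phi_u\le\sqrt d\,\norm\phi$ holds at $u=\pm e_j/2$, and therefore for all $|u|\le1/2$. Together with \eqref{eq:flow}, this gives $\norm{f_\omega(u)}\le\sqrt d$ whenever $|\re u|\le1/2$. If $\omega^l\to\omega$, the functions $z\mapsto f_{\omega^l}(zw)$ are thus uniformly bounded on an open vertical strip containing $[0,1]$, and they converge to $f_\omega(zw)$ on the imaginary axis. By Vitali's theorem they converge uniformly on $[0,1]$. This proves continuity.

The vectors $f_\omega(tw)$ are nonzero by \eqref{eq:B}, and they lie in $\cW$ when $\omega$ does. Consequently $\omega\mapsto f_\omega(w)/\norm{f_\omega(w)}$ is a self-map of the Euclidean unit sphere of $\cW$ that is homotopic to the identity. Such a map is onto, since a map that misses a point is null-homotopic. Thus $\psi$ is a positive multiple of some $f_\omega(w)$, and the multiple is $\norm\psi_w$.

Finally, $\varphi(t)=\ln\norm\psi_{w+t(u-w)}$ is convex on $[0,1]$. Choosing $\eta=\omega$ in \eqref{eq:norms} gives
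\[
 \varphi(t)-\varphi(0)\ge\ln|B(w+t(u-w),w)|=t\sum_j(u_j-w_j)H(S_j)_\omega+O(t^2).
\]
Since $\varphi(1)-\varphi(0)\ge[\varphi(t)-\varphi(0)]/t$, letting $t\downarrow0$ proves \eqref{eq:subgradient}.
\end{proof}

Applying the lemma in the whole space gives, for $|w|<1/2$ and all $\phi,\psi,V$,
\begin{equation}\label{eq:holder}
 |\ip\phi\psi|\le\norm\phi_{-w}\norm\psi_w,\qquad
 \norm{V\psi}_w\le M_V(w)\norm\psi_w.
\end{equation}

\subsection{One-step bounds and conclusion}\label{sec:conclusion}
Let $c\in\mathbb R^k$ be the coefficient vector of $\Phi$, so $|c|\le1$. Abbreviate
\[
 f_\omega[z]=f_\omega(zc/2),\qquad \norm\psi_{[s]}=\norm\psi_{sc/2}.
\]
Differentiating \eqref{eq:f} gives $\ip\omega{f_\omega'[0]}=-\Phi(\omega)/2$.

\begin{lemma}[One-step bound]\label{lem:step}
Let $V$ be an isometry of width at most $\kappa$, where $\kappa\ge1$. Let $\omega$ be a unit vector and put $\Delta=\Phi(V\omega)-\Phi(\omega)$. For real $|s|<1$,
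\begin{equation}\label{eq:step}
 \Bigl|\ln\norm{Vf_\omega[s]}_{[s]}-\frac s2\,\Delta\Bigr|\le16\kappa^2s^2.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:singular} gives $|\Delta|\le2\kappa$. Applying \eqref{eq:M} and \eqref{eq:holder} to $V$ and $V^\dagger$ shows that the logarithm in \eqref{eq:step} has absolute value at most $\kappa|s|$. This settles the case $\kappa|s|\ge1/8$. Assume from now on that $\kappa|s|<1/8$.

Fix a unit vector $\eta$, put $\tau=\norm{\eta-V\omega}$, and split
\[
 \ip{f_\eta[-\bar z]}{Vf_\omega[z]}
 =\underbrace{\ip{f_\eta[-\bar z]}{f_{V\omega}[z]}}_{F_0(z)}
 +\underbrace{\ip{f_\eta[-\bar z]}{Vf_\omega[z]-f_{V\omega}[z]}}_{F_1(z)}.
\]
By \eqref{eq:complex} and \eqref{eq:M}, $1-\re F_0$ is a nonnegative harmonic function on the unit disc. Its value at zero is $\tau^2/2$. Harnack's inequality gives
\begin{equation}\label{eq:harnack}
 1-\re F_0(s)\ge\frac{1-|s|}{1+|s|}\,\frac{\tau^2}2\ge\frac7{18}\tau^2.
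\end{equation}

The same two equations give $|F_1|\le e+1<4$ on the disc $|z|\le1/\kappa$. Also $F_1(0)=0$ and $F_1'(0)=\ip\eta\xi$, where
\[
 \xi=Vf_\omega'[0]-f_{V\omega}'[0],\qquad \ip{V\omega}\xi=\Delta/2.
\]
By Cauchy's estimates, the $j$th Taylor coefficient of $F_1$ has modulus at most $4\kappa^j$. Since $\xi$ does not depend on $\eta$, it follows that
\begin{equation}\label{eq:cauchy}
 \norm\xi\le4\kappa,\qquad |F_1(s)-s\ip\eta\xi|\le\frac{4\kappa^2s^2}{1-\kappa|s|}\le\frac{32}7\kappa^2s^2.
\end{equation}
Combining \eqref{eq:harnack} with \eqref{eq:cauchy} and maximizing over $\tau$ gives
\[
 \re(F_0+F_1)(s)\le1+\frac s2\Delta+4\kappa|s|\tau-\frac7{18}\tau^2+\frac{32}7\kappa^2s^2
 \le1+\frac s2\Delta+\frac{104}7\kappa^2s^2.
\]
The phase of $\eta$ is arbitrary, so the supremum of the left side over $\eta$ is $\norm{Vf_\omega[s]}_{[s]}$. The upper bound follows from $\ln(1+x)\le x$.

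For the lower bound take $\eta=V\omega$, so that $F_0=1$. Then $\norm{Vf_\omega[s]}_{[s]}\ge1+x$, where $x=s\Delta/2-\frac{32}7\kappa^2s^2$. Since $|x|\le2\kappa|s|\le1/4$, we have $\ln(1+x)\ge x-x^2\ge s\Delta/2-9\kappa^2s^2$.
\end{proof}

This is a uniform continuity statement at order one. For unit $\psi$ and $0<|s|<1$, set $\Phi_s(\psi)=\frac2s\ln\norm\psi_{[s]}$. When $\Phi=H(S)$, this is the R\'enyi entropy of order $1/(1+s)$. By Lemmas~\ref{lem:tilt} and~\ref{lem:step}, the largest increments of $\Phi_s$ and of $\Phi$ under $V$ differ by at most $32\kappa^2|s|$, whatever the dimensions of the ancillas.

Free transfers may have arbitrarily large width, so they need a separate argument.

\begin{lemma}[Free steps]\label{lem:free}
If $V$ is free and $0\le s<1$, then $\norm{V\psi}_{[s]}\le\norm\psi_{[s]}$ for every $\psi$.
\end{lemma}
\begin{proof}
By \eqref{eq:holder} it suffices to prove $M_V(sc/2)\le1$. For a product isometry this is \eqref{eq:M} with $\kappa=0$. Suppose that $V$ transfers a register $Q$ from party $i$ to party $j$. Take the cuts of the family that separate $i$ from $j$, and choose for each the side containing $i$. By the cross-free property these sides form a chain $T_1\subsetneq\dots\subsetneq T_l$. Denote their coefficients and coordinate vectors by $c_{(r)}$ and $e_{(r)}$.

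The transfer changes $\Phi$ by $-\sum_rc_{(r)}H(Q|T_r)$, where $Q$ is not counted in $T_r$. Test this on a qubit $Q$ that is maximally entangled with one party. Choosing that party to be $i$, then $j$, and then a member of $T_{r+1}\setminus T_r$ shows that
\[
 c_{(1)}+\dots+c_{(l)}=0,\qquad c_{(1)}+\dots+c_{(r)}\ge0\quad(r<l).
\]
Thus the negative coefficients can be matched with equal amounts of earlier positive ones. Since $|c|\le1$, this expresses $sc/2$ as a convex combination of $0$, of vectors $(e_{(r)}-e_{(r')})/2$ with $r<r'$, and of vectors $\pm e_p/2$ for cuts $S_p$ that do not separate $i$ from $j$. Across the latter cuts $V$ is a product, so $M_V(\pm e_p/2)\le1$. By log-convexity it remains to treat $w=(e_{(r)}-e_{(r')})/2$.

Apart from $Q$, let $A$ denote the systems in $T_r$, let $B$ denote those outside $T_{r'}$, and let $C$ denote the rest. Using $\omega_S^z\omega=\omega_{S^c}^z\omega$ for the factor applied first, we obtain
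\[
 f_\omega(w)=\omega_{AQ}^{1/2}\,\omega_B^{-1/2}\omega,\qquad
 \chi:=f_\eta(-w)=\eta_{BQ}^{1/2}\,\eta_A^{-1/2}\eta.
\]
For the rest of this proof take powers on supports, which does not change these vectors. The marginal of $\eta_A^{-1/2}\eta$ on $CBQ$ is a projector, so $\chi_{CBQ}\le I_C\otimes\eta_{BQ}$. Tracing out $Q$ gives $\chi_{CB}\le I_C\otimes\eta_B$. Hence $\chi=\eta_B^{1/2}\chi'$ with $\chi'_{CB}\le I$, or equivalently $\chi'_{AQ}\le I$. Therefore
\[
 |\ip\chi{f_\omega(w)}|\le\norm{\omega_{AQ}^{1/2}\chi'}\,\norm{\eta_B^{1/2}\omega_B^{-1/2}\omega}
 \le\sqrt{\Tr\omega_{AQ}\,\Tr\eta_B}=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Fix $0<s<1$ and unit vectors $\psi_0\in\cW_0$ and $\eta\in\cT$. Put $\psi_t=V_t\psi_{t-1}\in\cW_t$. Apply \eqref{eq:subgradient} with $u=0$, where $\norm\cdot_0$ is the Euclidean norm. The tilted states lie in $\cW_0$ and $\cT$, respectively, so
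\[
 \ln\norm{\psi_0}_{[s]}\le\frac{sa}2,\qquad \ln\norm\eta_{[-s]}\le-\frac{sb}2.
\]
Free steps do not increase $\norm\cdot_{[s]}$, by Lemma~\ref{lem:free}. For any other step, Lemma~\ref{lem:tilt} writes $\psi_{t-1}=\norm{\psi_{t-1}}_{[s]}f_\omega[s]$ with $\omega\in\cW_{t-1}$. Lemma~\ref{lem:step} then gives
\[
 \ln\norm{\psi_t}_{[s]}\le\ln\norm{\psi_{t-1}}_{[s]}+\frac s2\Delta_t+16\kappa_t^2s^2.
\]
Summing and using \eqref{eq:holder}, we obtain $|\ip\eta{\psi_n}|^2\le\exp(-s\gamma+32s^2v)$. If $\gamma<64v$, choose $s=\gamma/(64v)$. Otherwise let $s\uparrow1$. This proves \eqref{eq:adaptive}.
\end{proof}

\section{Applications}\label{sec:applications}
In each application we purify the protocol and let every party keep the environments of its own operations. A register is made classical by giving a copy of it to another party. All channels have finite-dimensional inputs and outputs, and all messages are independent and uniform.

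\subsection{Broadcast channels}
Let $\N:A\to B_1\cdots B_k$ be a quantum channel. The sender has $r$ classical messages $x_i\in\{1,\dots,d_i\}$, and each receiver demands a fixed subset of them. An $n$-use code consists of a state on $A^{\otimes n}$ for each $x=(x_1,\dots,x_r)$ and a measurement for each receiver. It succeeds if all demands are decoded correctly. The capacity region is the closure of the set of rate vectors achievable with success probability tending to one. No single-letter formula for it is known, even for classical channels with two receivers. Strong converse bounds for degraded classical--quantum broadcast channels were obtained in \cite{CDR}.

\begin{corollary}[Strong converse for broadcast channels]\label{cor:broadcast}
If $R\in[0,\infty)^r$ lies outside the capacity region of $\N$, there is $\theta>0$ such that, for all large $n$, every $n$-use code with $\ln d_i\ge nR_i$ for all $i$ succeeds with probability less than $2e^{-n\theta}$.
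\end{corollary}

We use two standard facts. Take $\ell$ independent copies of a state with classical parts $X_1,\dots,X_r$, and assign the sequences $x_i^\ell$ to uniformly random bins, independently for each sequence and each $i$. Both facts hold on average over the binning as $\ell\to\infty$.
\begin{enumerate}
\item[(a)] If the bin rates satisfy $\sum_{i\in I}\rho_i<H(X_I)$ for every nonempty $I$, the joint distribution of the bin indices approaches the uniform one in total variation \cite[Theorem 1]{YAG}.
\item[(b)] Given a bin index of rate greater than $H(X_i|B)$, a measurement on $B^\ell$ recovers $X_i^\ell$ with vanishing error \cite{DevW,RR}.
\end{enumerate}

\begin{proof}
Let $D$ be the output dimension of a Stinespring isometry of $\N$. The capacity region is closed, so we can fix $\delta\in(0,1]$ such that the vector with entries $\max\{R_i-9\varepsilon(\delta),0\}$ is also outside it. Suppose that $n\ge1/\delta$ and that a code succeeds with probability at least $2e^{-n\delta^3}$. The tuples $x$ whose success probability is at least $e^{-n\delta^3}$ then form a fraction at least $e^{-n\delta^3}$ of all tuples. Let $q$ be uniform on them.

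Take as parties the label $x$, a separate copy $X_i$ of each message, the receivers, and the environment. The environment is party $m$ and also purifies the channel input. Let $\cW$ require the copies to agree with the label, and let $L$ dilate the measurements. Let $\cT$ require the copies and all the guesses to agree with the label. In every state of $\cT$, the conditional entropy of a demanded message given its receiver is zero.

Theorem~\ref{thm:parallel} therefore supplies new inputs $\rho'_x$ with the following properties. Put $u=3n\varepsilon(\delta)$. In the state $\sum_xq(x)|x\rangle\!\langle x|\otimes\N^{\otimes n}(\rho'_x)$,
\[
 H(X_i|B_j^n)<u\quad\text{if receiver $j$ demands message $i$},\qquad
 H(X_I)>\sum_{i\in I}\ln d_i-u\quad\text{for all }I.
\]
The second inequality follows from $H(X_1\cdots X_r)\ge\sum_i\ln d_i-n\delta^3$.

We turn this state into reliable codes. Give rate zero to the messages with $\ln d_i\le3u$. For each remaining $i$, bin $X_i^\ell$ into a pair $(w_i,s_i)$ of rates $\ln d_i-3u$ and $u$. By (b) and the gentle measurement lemma, a receiver who knows $s=(s_i)$ can recover all the sequences it demands, and hence their indices $w_i$. By (a), $(w,s)$ is asymptotically uniform. The error therefore still vanishes if we choose $(w,s)$ uniformly and let the sender draw the sequences from their conditional distribution. Fix a good binning and a good value of $s$, and use the $w_i$ as messages. This achieves the rates $\max\{\frac1n\ln d_i-9\varepsilon(\delta),0\}$, contradicting the choice of $\delta$. The claim follows with $\theta=\delta^3$.
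\end{proof}

\subsection{Bipartite unitary gates}
Let $U$ be a unitary on a bipartite space of total dimension $D\ge2$, regarded as a communication resource \cite{BHLS}. Alice has a message with $d$ values. She and Bob start with a maximally entangled state of Schmidt rank $k$, and use $U$ a total of $n$ times with arbitrary local operations in between. They succeed if Bob decodes the message and a designated pair of registers passes the projection onto a maximally entangled state of rank $k'$. The communication and entanglement rates are $C=\frac1n\ln d$ and $E=\frac1n\ln(k'/k)$.

Consider an ensemble of pure states of the gate inputs and any local ancillas, with classical label $X$. Let $B$ denote all of Bob's systems. Write $\Delta\chi$ and $\Delta E$ for the changes of $I(X;B)$ and $H(B|X)$ under $U$. Let $\cR(U)$ be the closure of the set of pairs $(C,E)$ with $C\le\Delta\chi$ and $E\le\Delta E$ for some ensemble. It is convex, since ensembles can be mixed using a flag known to both parties. Harrow \cite{Harrow} proved that its points with $C\ge0$ are exactly the pairs achievable with vanishing error. For $\lambda\in[0,1]$, let $h_U(\lambda)$ be the supremum of $\lambda\Delta\chi+(1-\lambda)\Delta E$ over all ensembles.

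\begin{corollary}[Strong converse for gate capacities]\label{cor:gate}
If $\delta=\lambda C+(1-\lambda)E-h_U(\lambda)>0$ for some $\lambda\in[0,1]$, every $n$-use protocol with rates $(C,E)$ succeeds with probability at most
\begin{equation}\label{eq:gate}
 \exp\left(-n\min\left\{\frac{\delta^2}{512\kappa^2},\frac\delta4\right\}\right),
\end{equation}
where $\kappa=2\ln D$. In particular, the success probability decays exponentially at every rate pair outside $\cR(U)$.
\end{corollary}
\begin{proof}
Use three parties: a copy $X$ of the message, Alice, and Bob. Alice keeps her own copy $X'$ of the message throughout. Put
\[
 2\Phi=-\lambda H(X|B)+(1-\lambda)H(B|X)
 =\lambda H(B)+(1-2\lambda)H(XB)-(1-\lambda)H(X).
\]
The family is cross-free and $\sum_S|c_S|\le1$.

The purified initial state consists of maximally entangled states of ranks $d$ and $k$. It spans a stabilized subspace $\cW_0$, on which $2\Phi=-\lambda\ln d+(1-\lambda)\ln k$. Let each later $\cW_t$ require $X=X'$. Its unit vectors describe ensembles of pure states. On them a use of $U$ changes $2\Phi$ by $\lambda\Delta\chi+(1-\lambda)\Delta E\le h_U(\lambda)$. Each use has width at most $\kappa$, and the local operations are free.

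Let $\cT$ require that $X$, $X'$, and Bob's guess agree, and that the output pair is in the target state. On $\cT$ we have $H(X|B)=0$ and $H(B|X)\ge\ln k'$. Theorem~\ref{thm:adaptive} now applies with $\gamma=n\delta/2$ and $v=n\kappa^2$. The last assertion follows by separating a point from the closed, convex, downward closed set $\cR(U)$.
\end{proof}

Setting $E=0$ gives the exponential strong converse for the unassisted classical capacity of $U$. The unassisted quantum capacity is $\max\{Q:(2Q,-Q)\in\cR(U)\}$ \cite{Harrow}. Superdense coding turns a quantum code of rate $Q$ and entanglement fidelity $F$ into a protocol with rates $(2Q,-Q)$ and success probability $F$. Thus the quantum capacity has an exponential strong converse as well.

\subsection{Two-way channels}
Now let Alice and Bob share a noisy bipartite channel $\N$ and any entangled state independent of their messages. They use $\N$ adaptively $n$ times to exchange messages at rates $R_\to$ and $R_\leftarrow$. For an ensemble of inputs with local ancillas, let $\Delta\chi_B$ and $\Delta\chi_A$ be the changes under $\N$ of the Holevo information of Bob's and of Alice's systems. Define
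\[
 h_\N(\lambda)=\sup\bigl[\lambda\Delta\chi_B+(1-\lambda)\Delta\chi_A\bigr],\qquad\lambda\in[0,1],
\]
with the same ensemble in both terms. The inequalities $\lambda R_\to+(1-\lambda)R_\leftarrow\le h_\N(\lambda)$ form the outer bound of \cite[Theorem 2]{CLL}, a quantum version of Shannon's outer bound. It need not be achievable when both rates are positive.

\begin{corollary}[Simultaneous two-way communication]\label{cor:twoway}
If $\delta=\lambda R_\to+(1-\lambda)R_\leftarrow-h_\N(\lambda)>0$ for some $\lambda\in[0,1]$, the probability that both messages are decoded correctly is at most \eqref{eq:gate}. Here $\kappa=\max\{1,\ln(dd')\}$, where $d$ and $d'$ are the total input and output dimensions of $\N$.
\end{corollary}
\begin{proof}
Use five parties: copies $X$ and $Y$ of the two messages, Alice's systems $A$, Bob's systems $B$, and the environment of the channel. Alice keeps a copy $X'$ of her message and Bob keeps a copy $Y'$ of his. Put
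\[
 2\Phi=-\lambda H(X|B)-(1-\lambda)H(Y|A).
\]
The sets $B$, $XB$, $A$, and $YA$ are cross-free. Let $\cW_0$ fix the maximally entangled states on $XX'$ and $YY'$ and leave the shared state arbitrary. On it $2\Phi=-n[\lambda R_\to+(1-\lambda)R_\leftarrow]$. Let each later $\cW_t$ require $X=X'$ and $Y=Y'$. For its unit vectors, the marginals on the four sets are those of an ensemble labelled by $(x,y)$. A use of $\N$ changes $2\Phi$ by $\lambda\Delta\chi_B+(1-\lambda)\Delta\chi_A$ for that ensemble. Let $\cT$ require in addition that both guesses are correct, so that $\Phi=0$ on $\cT$. Theorem~\ref{thm:adaptive} applies with $\gamma=n\delta/2$ and $v=n\kappa^2$.
\end{proof}

\end{document}
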